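# The Minimax Risk for Doubly Censored Current Status Data under an Arbitrary Monitoring Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doubly censored current status data record whether the second of two events has occurred by the end of an interval of length $C$, over which the first event is uniformly distributed. The probability $F(C)$ of a positive response lies in a submodel of the current status model. Under conditions on the distribution $H$ of $C$, van der Laan and Jewell (2001) showed that the submodel improves the $L^2(H)$-rate of the NPMLE of $F$ from $n^{-1/3}$ to $n^{-2/5}$. We ask which property of $H$ determines the size of this gain.

The answer is the accuracy with which $C$ can be rounded. Let $Q(m)$ be the least mean squared relative error in rounding $C$ to $m$ values, one of them zero. We prove that, for every $H$ and every $n$, the minimax squared $L^2(H)$-risk is within universal constant factors of $\min_m\{m/n+Q(m)/m^2\}$. For singly censored data the same formula holds, with $Q(m)$ the least probability that rounding changes $C$. Least squares attains this order, and the NPMLE attains it up to an additive term of order $(\log n)/n$. In particular, the rate $n^{-2/5}$ is attainable uniformly over the submodel if and only if $Q(m)=O(m^{-2})$, and every exponent between $1/3$ and $1/2$ occurs for some continuous $H$.

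*Key words:* convex regression, doubly censored current status data, minimax risk, nonparametric maximum likelihood estimator, quantization

## 1 Introduction

Suppose that an event at time $I$ is followed by a second event at time $J$, and let $G$ be the distribution of $T=J-I$. In the setting of Jewell, Malani and Vittinghoff (1994) neither time is seen. One observes an interval $[A,B]$ containing $I$, together with $\Delta=1\{J\le B\}$. Let $I$ be uniform on $[A,B]$, let $T$ be independent of $(A,B,I)$, and put $C=B-A$. Then

$$P(\Delta=1\mid C=c)=F_G(c)=\frac1c\int_0^cG(t)\,dt=\int(1-t/c)_+\,dG(t).\tag{1}$$

The data are $n$ independent copies of $(C,\Delta)$. We call the law $H$ of $C$ the monitoring distribution and write $\|\cdot\|_H$ for the norm of $L^2(H)$.

If one uses only the monotonicity of $F_G$, this is the singly censored current status model (Groeneboom and Wellner, 1992). There the nonparametric maximum likelihood estimator (NPMLE) converges at rate $n^{-1/3}$ (van de Geer, 1993). Van der Laan and Jewell (2001) studied the NPMLE $G_n$ in the submodel (1). They obtained $\|F_{G_n}-F_G\|_H=O_P(n^{-2/5})$ when $H$ has compact support and $\int c^{-1}dH(c)<\infty$, and concluded that the submodel gives a substantial gain.

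Their conditions exclude the exponential distribution and the uniform distribution on $(0,1)$. Some condition is to be expected, however, because (1) goes beyond monotonicity mainly by linking monitoring times of comparable size. This raises the question of how much the submodel is worth for a given $H$.

We answer it without assumptions on $H$. Define

$$Q(m)=\inf_{0\in S,\ |S|\le m}E\min_{a\in S}\Big(\frac{C-a}{C}\Big)^2,\qquad \rho_n=\min_{m\ge1}\Big\{\frac mn+\frac{Q(m)}{m^2}\Big\}.\tag{2}$$

We show that the minimax squared $L^2(H)$-risk lies between two universal multiples of $\rho_n$. The same is true in the singly censored model if the squared relative error in (2) is replaced by $1\{C\ne a\}$. We also show that the risk of $F_{G_n}$ is at most a universal multiple of $\rho_n+(\log n)/n$.

These results have the following consequences for the gain, by which we mean the ratio of the minimax risks in the two models. A finite moment $E|\log C|^{2+\delta}$, $\delta>0$, is enough for the rate $n^{-2/5}$, whereas a finite $E(\log C)^2$ is not. For every continuous $H$ the gain tends to infinity, but it may do so arbitrarily slowly. If $H$ is uniform on $\{1/L,2/L,\ldots,1\}$, the gain tends to infinity exactly when $L/n^{1/5}$ does.

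The closest earlier work is on convex regression, since $F_G$ is a convex function of $1/c$. For least squares with regularly spaced designs, Guntuboyina and Sen (2015) obtained squared risk $n^{-4/5}$ up to a logarithm, which Chatterjee (2016) removed. Bellec (2018) showed that the worst design gives $n^{-2/3}$. He also proved an oracle inequality for every fixed design, in which $m$ linear pieces cost $m\log(en/m)/n$. Formula (2) gives the exact order for each design distribution, with a matching lower bound.

Schmidt-Hieber and Zamolodtchikov (2024) obtained design-dependent rates for Lipschitz regression under a doubling condition. Minimax risks can be described implicitly by entropy (Birgé, 1983; Yang and Barron, 1999). Partitions adapted to a measure were used for entropy and related bounds by Birman and Solomjak (1967) and Lifshits, Linde and Shi (2006), and we borrow that idea. We know of no earlier explicit formula for a convex model that holds for all designs.

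Section 2 determines the minimax risk. Section 3 treats the NPMLE, for which a bound on the Hellinger distance does not suffice. Section 4 evaluates the gain, and Section 5 lists what remains open.

## 2 The minimax risk

The two models can be treated together. For an integer $k\ge0$, let $\mathcal F_k$ consist of the functions

$$F(c)=\int_{[0,c]}(1-t/c)^k\,dG(t),\qquad c>0,$$

where $G$ is a distribution on $[0,\infty]$ and $0^0=1$. Then $k=0$ is the singly censored model and $k=1$ is (1). Larger $k$ corresponds to an initial time with $P(I\le A+uC\mid A,B)=u^k$. Put

$$R_n=\inf_{\hat F}\sup_{F\in\mathcal F_k}E\|\hat F-F\|_H^2,$$

where the estimators may depend on $H$. Allowing mass at infinity does not affect $R_n$. Indeed, moving that mass to a distant finite point changes both $F$ in $L^2(H)$ and the law of the sample by arbitrarily little.

For a finite set $S\subset[0,\infty)$ containing $0$, let

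$$d_S(c)=1\{c\notin S\}\min_{a\in S}|1-a/c|^k,\qquad Q(m)=\inf_{|S|\le m}\|d_S\|_H^2,$$

and define $\rho_n$ from $Q$ as in (2). Note that $d_S\le1$ and $\rho_n\ge1/n$.

Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $k$. We write $P$ for the law of $(C,\Delta)$ and $P_n$ for the empirical measure. Expectations are outer expectations where necessary.

**Theorem 2.1** *Let $\tilde F_n$ minimize $\sum_i\{\Delta_i-F(C_i)\}^2$ over $\mathcal F_k$. For every distribution $H$ on $(0,\infty)$ and every $n\ge1$,*

$$\rho_n\lesssim R_n\le\sup_{F\in\mathcal F_k}E\|\tilde F_n-F\|_H^2\lesssim\rho_n.$$

### 2.1 The lower bound

We use Assouad's lemma (Tsybakov, 2009, section 2.7). Suppose that the model contains the functions $F_0+\sum_{j=1}^N\theta_j\varphi_j$, $\theta\in\{0,1\}^N$, all with values in $[1/4,3/4]$. Suppose also that the $\varphi_j$ vanish outside disjoint sets and that $\|\varphi_j\|_H^2=\delta^2\le1/(16n)$. Changing one $\theta_j$ gives a Kullback–Leibler divergence of at most $16n\delta^2/3\le1/3$ between the laws of the sample. Hence

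$$R_n\gtrsim N\delta^2.\tag{3}$$

The model contains all constants in $[0,1]$, so $R_n\gtrsim1/n$. We may therefore assume that $n\rho_n\ge8$. Put $m=\lfloor n\rho_n/4\rfloor\ge2$ and $q=m^2/n$. From $4m/n\le\rho_n\le m/n+Q(m)/m^2$ we get

$$Q(m)\ge3mq.\tag{4}$$

For $0\le\alpha<\beta\le\infty$ let

$$\lambda_{\alpha,\beta}(c)=\Big\{\frac{\min(c-\alpha,\beta-c)}c\Big\}^k1\{\alpha\le c<\beta\}.$$

As a function of $\alpha$, the quantity $\|\lambda_{\alpha,\beta}\|_H^2$ is nonincreasing and left-continuous, and it tends to zero as $\alpha\uparrow\beta$. Its right limit at $\alpha$ is $\int_{(\alpha,\beta)}\lambda_{\alpha,\beta}^2\,dH$.

Set $b_0=\infty$. As long as $b_j>0$, define

$$b_{j+1}=\sup\{\alpha\in[0,b_j):\|\lambda_{\alpha,b_j}\|_H^2\ge q\},\qquad\sup\emptyset=0.$$

Suppose that $b_j=0$ for some $j\le m$, and take $S=\{b_1,\ldots,b_j\}$. Each of the $j$ intervals $(b_{i+1},b_i)$ contributes at most $q$ to $\|d_S\|_H^2$, which contradicts (4). Hence $b_m>0$. We obtain $m-1$ disjoint bounded intervals $[b_{j+1},b_j)$, $1\le j<m$, with $\|\lambda_{b_{j+1},b_j}\|_H^2\ge q$.

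Write $[\alpha,\beta)$ for the $j$-th interval, and put $t_i=\alpha+i(\beta-\alpha)/(k+1)$ for $0\le i\le k+1$. Let $\nu_j^+$ and $\nu_j^-$ be the probability measures with masses $2^{-k}\binom{k+1}i$ at the $t_i$ with even and odd $i$, respectively. Define

$$\phi_j(c)=\int_{[0,c]}(1-t/c)^k\,d(\nu_j^+-\nu_j^-)(t).$$

For $k=0$ and $k=1$ this is exactly $\lambda_{\alpha,\beta}$. In general $c^k\phi_j(c)$ is a multiple of the B-spline with knots $t_i$. It vanishes outside $[\alpha,\beta)$, is positive and symmetric in the interior, and equals $2^{-k}(c-\alpha)^k$ on $[t_0,t_1)$. Thus $\phi_j\ge\kappa\lambda_{\alpha,\beta}$ for some $\kappa\in(0,1/2]$ depending only on $k$.

Choose $\gamma_j\in(0,1]$ with $\gamma_j\|\phi_j\|_H=\kappa q^{1/2}$. Let $G_\theta$ consist of mass $1/4$ at zero, the measure

$$\frac1{2m}\sum_{j=1}^{m-1}\{(1-\theta_j\gamma_j)\nu_j^-+\theta_j\gamma_j\nu_j^+\},$$

and the remaining mass at infinity. These distributions give a family of the required form, with $\varphi_j=\gamma_j\phi_j/(2m)$ and $\delta^2=\kappa^2/(4n)$. By (3), $R_n\gtrsim(m-1)/n\gtrsim\rho_n$. □

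### 2.2 The upper bound

Let $N(\epsilon,\cdot)$ denote the bracketing number in $L^2(H)$ or $L^2(P)$, as appropriate. The main step is to write each $F$ as a finite-dimensional part plus $d_S$ times a function of bounded variation. For use in Section 3 we work with the larger classes

$$\mathcal V_M=\{b+M(F-F'):b\in\mathbb R,\ F,F'\in\mathcal F_k\},\qquad M\ge1.$$

**Lemma 2.1** *If $v_0\in L^2(H)$, $r^2\ge\rho_n$ and $0<\epsilon\le r$, then*

$$\log N\big(\epsilon,\{v\in\mathcal V_M:\|v-v_0\|_H\le r\}\big)\lesssim Mn\rho_n\,r/\epsilon.$$

**Proof.** Choose $m$ and $S$ with $|S|\le m$ and $m/n+\|d_S\|_H^2/m^2\le2\rho_n$. Then

$$m\le2n\rho_n,\qquad\|d_S\|_H\le3n\rho_nr.\tag{5}$$

Partition $(0,\infty)$ into cells according to the nearest point of $S$. Let $\mathcal L$ be the space of functions that are, on each cell, polynomials of degree at most $k$ in $1/c$. For $c$ in the cell of $a$,

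$$F(c)=\int_{[0,a]}(1-t/c)^k\,dG(t)+d_S(c)w(c),$$

where $w(a)=0$ and otherwise

$$w(c)=\pm\int_{(a\wedge c,\,a\vee c]}\Big(1-\frac{|t-a|}{|c-a|}\Big)^kdG(t).$$

The sign depends only on the side of $a$ on which $c$ lies. The first term in the expression for $F$ belongs to $\mathcal L$.

On either side of $a$, the function $|w|$ increases with $|c-a|$. If the cell has endpoints $a'$ and $a''$, then $|w|$ is at most $G((a',a])$ on the left and $G((a,a''])$ on the right. These intervals are disjoint over all cells. Hence $|w|\le1$ and the total variation of $w$ on $(0,\infty)$ is at most 2. So $w$ is a difference of two nondecreasing functions with values in $[0,3]$.

Under any probability measure, the monotone functions with values in $[0,1]$ have $L^2$ bracketing entropy at most a universal multiple of $1/\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Apply this to $d_S^2\,dH/\|d_S\|_H^2$, the case $\|d_S\|_H=0$ being trivial. Every $v\in\mathcal V_M$ is then a sum $v_1+v_2$ with $v_1\in\mathcal L$, where $v_2$ lies in one of a family of brackets of size $\epsilon/2$. The logarithm of the number of these brackets is $\lesssim M\|d_S\|_H/\epsilon$.

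Fix one such bracket. The condition $\|v-v_0\|_H\le r$ confines $v_1$ to a ball of radius $2r$ in $\mathcal L$. Take an orthonormal basis $e_1,\ldots,e_p$ of $\mathcal L$, with $p\le(k+1)m$, whose elements are each supported on one cell. At most $k+1$ of them are nonzero at any point, so $\|\sum_i|e_i|\|_H^2\le(k+1)p$.

A cube of coefficients with side $\epsilon/\{2\sqrt{(k+1)p}\}$ therefore gives a bracket of size $\epsilon/2$. By a comparison of volumes, the ball meets at most $(Kr/\epsilon)^p$ cubes of a grid with this side, where $K$ depends only on $k$. The total entropy is thus

$$\lesssim m\log(2r/\epsilon)+M\|d_S\|_H/\epsilon,$$

and (5) completes the proof. □

The next lemma is a standard consequence of Theorem 5.11 of van de Geer (2000). For functions with values in $[-1,1]$ and $Pg^2\le\sigma^2$, that theorem gives a universal $K$ such that

$$\Pr\Big\{\sup_g|(P_n-P)g|\ge t\Big\}\le Ke^{-nt^2/(K\sigma^2)}\tag{6}$$

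whenever $Kn^{-1/2}\int_0^\sigma\{1+\log N(\epsilon)\}^{1/2}d\epsilon\le t\le\sigma^2$.

**Lemma 2.2** *Let the functions $g\in\mathcal G$ take values in $[-1,1]$ and satisfy $Pg^2\le-4Pg$. Put $\mathcal G(r)=\{g\in\mathcal G:-Pg\le r^2\}$. Suppose that $D\ge1$ and that $\log N(\epsilon,\mathcal G(r))\le Dr/\epsilon$ whenever $D/n\le r^2\le1$ and $0<\epsilon\le r$. Then every random $\hat g\in\mathcal G$ with $P_n\hat g\ge0$ satisfies $E(-P\hat g)\lesssim D/n$.*

**Proof.** If $r^2/4<-P\hat g\le r^2$, then $\sup_{\mathcal G(r)}(P_n-P)g\ge r^2/4$. Take $\sigma=2r$ and $t=r^2/4$ in (6). The entropy integral is $\lesssim rD^{1/2}$, so (6) applies once $r^2$ exceeds a large multiple of $D/n$. It bounds the probability of this event by $Ke^{-nr^2/(64K)}$. Multiply by $r^2$ and sum over these values of $r=2^{-j}$, $j\ge0$. The sum is $\lesssim1/n$, and the remaining values contribute $\lesssim D/n$. □

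To finish the proof of Theorem 2.1, let $F$ be the true function. For $F'\in\mathcal F_k$ put $g_{F'}=(\Delta-F)^2-(\Delta-F')^2$. Then

$$-Pg_{F'}=\|F'-F\|_H^2,\qquad|g_{F'}-g_{F''}|\le2|F'-F''|,\qquad P_ng_{\tilde F_n}\ge0.$$

Since $\mathcal F_k\subset\mathcal V_1$, Lemma 2.1 shows that Lemma 2.2 applies with $D$ a multiple of $n\rho_n$. □

## 3 The risk of the NPMLE

For $k=0$ the NPMLE is the least squares estimator (Groeneboom and Wellner, 1992), so Theorem 2.1 covers it. In this section $k=1$. Let $G_n$ be any maximizer of the likelihood over distributions on $[0,\infty]$, and write $\hat F=F_{G_n}$. For a function $U$ with values in $[0,1]$, put $p_U(c,\delta)=U(c)^\delta\{1-U(c)\}^{1-\delta}$.

The usual argument bounds the Hellinger distance, which involves $\sqrt F$. Lemma 2.1 does not apply to this function when $F$ is close to zero. We shall therefore truncate $F$ from below, and show that a likelihood inequality survives the truncation. We first recall a description of the model that goes back to Williamson (1956).

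**Lemma 3.1** *A function $F$ belongs to $\mathcal F_1$ if and only if $s\mapsto F(1/s)$ is a convex function from $(0,\infty)$ to $[0,1]$. In particular, $\chi\circ F\in\mathcal F_1$ whenever $F\in\mathcal F_1$ and $\chi:[0,1]\to[0,1]$ is convex and nondecreasing.*

**Proof.** Necessity follows from (1). Conversely, if $F(1/s)$ is a supremum of functions $\alpha+\beta s$, then $cF(c)$ is a supremum of functions $\alpha c+\beta$ and so is convex. It lies between $0$ and $c$. Its right derivative $G$ is therefore nondecreasing with values in $[0,1]$, and $cF(c)=\int_0^cG$. □

Let $\mathcal R$ be the class of functions from $(0,\infty)$ to $[0,1]$ that have the form $\alpha+\beta/c$ on each interval of some partition into at most three intervals.

**Lemma 3.2** *Let $F\in\mathcal F_1$ and $0<y\le1/2$. For every sample there is a $z\in[0,y]$ such that $U=\hat F\vee z$ and $V=F\vee z$ satisfy*

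$$U\wedge y\in\mathcal R,\qquad P_n(p_V/p_U)\le1.$$

**Proof.** Let $s(u,1)=1/u$ and $s(u,0)=-1/(1-u)$. The maximal likelihood is positive, so the linear functional $\ell(f)=P_n\{s(\hat F,\Delta)f\}$ is well defined.

We start from the gradient characterization of a mixture NPMLE (Lindsay, 1983). Differentiating the loglikelihood along line segments gives $\ell(f)\le\ell(\hat F)$ for all $f\in\mathcal F_1$. The function $t\mapsto\ell\{(1-t/\cdot)_+\}$ is thus at most $\ell(\hat F)$. It is continuous on $[0,\infty]$ and has $G_n$-integral $\ell(\hat F)$, so it equals $\ell(\hat F)$ on the support of $G_n$.

Let $t_0\in(0,\infty)$ be a support point and let $z=\hat F(t_0)$. Then

$$(\hat F(c)-z)_+=\int(1-t/c)_+\,d\nu(t),$$

where $\nu$ is the restriction of $G_n$ to $(t_0,\infty]$ plus an atom of mass $G_n(t_0)-z\ge0$ at $t_0$. To check this, multiply both sides by $c$. Both then vanish for $c\le t_0$ and have right derivative $G_n(c)-z$ for $c\ge t_0$.

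The measure $\nu$ has mass $1-z$ and is carried by the support of $G_n$. Hence $\ell\{(\hat F-z)_+\}=(1-z)\ell(\hat F)$. By Lemma 3.1, $(F-z)_+$ is $1-z$ times a member of $\mathcal F_1$, so $\ell\{(F-z)_+\}\le(1-z)\ell(\hat F)$. Subtracting gives

$$\ell(F\vee z-\hat F\vee z)\le0.\tag{7}$$

This inequality also holds for $z=0$, and its left side is continuous in $z$. It therefore holds on the closure $\mathcal Z$ of the set consisting of $0$ and the values of $\hat F$ at support points in $(0,\infty)$.

Take $z=\max(\mathcal Z\cap[0,y])$. The interval $\{c:z<\hat F(c)<y\}$ contains no support point, so $c\hat F(c)$ is affine there. This gives $U\wedge y\in\mathcal R$.

Finally, wherever $U\ne\hat F$ we have $V-U\ge0$ and $s(U,\Delta)\le s(\hat F,\Delta)$. Thus (7) implies $P_n\{s(U,\Delta)(V-U)\}\le0$. The integrand equals $p_V/p_U-1$. □

**Theorem 3.1** *For every distribution $H$ on $(0,\infty)$ and every $n\ge2$, the NPMLE in model (1) satisfies*

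$$\sup_GE\|F_{G_n}-F_G\|_H^2\lesssim\rho_n+\frac{\log n}n.$$

**Proof.** Write $F=F_G$ and fix $y\in(0,1/2]$. We first prove that

$$E\Big\|\sqrt{\hat F\vee y}-\sqrt{F\vee y}\Big\|_H^2\lesssim y^{-1/2}\rho_n+\frac{\log n}n.\tag{8}$$

Consider all pairs $(z,U)$ with $0\le z\le y$, $U\in\mathcal F_1$, $U\ge z$ and $U\wedge y\in\mathcal R$, and put $V=F\vee z$. Following the treatment of convex models in van de Geer (1993, 2000), let $\mathcal G$ consist of the functions

$$g=\frac{p_U-p_V}{p_U+p_V},\qquad 0/0=0.$$

Since $(1-x)/(1+x)\ge(1-x)/2$ for $x\ge0$, the pair from Lemma 3.2 gives a $\hat g\in\mathcal G$ with $P_n\hat g\ge0$.

*Moments.* Put

$$\tau^2=\int\sum_{\delta=0}^1\frac{(p_U-p_V)^2}{p_U+p_V}\,dH.$$

Wherever $V\ne F$ we have $F<V=z\le U$, and so $g(c,1)\ge0\ge g(c,0)$. Hence

$$Pg\le\int\sum_\delta gp_V\,dH=-\tau^2/2.$$

Also $p_F\le2p_V$, because $z\le1/2$. This gives $Pg^2\le2\tau^2\le-4Pg$. Moreover,

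$$\|\sqrt U-\sqrt V\|_H^2+\|\sqrt{1-U}-\sqrt{1-V}\|_H^2\le\tau^2\le-2Pg.\tag{9}$$

*Entropy.* Let $\rho_n\le r^2\le1$, $\epsilon\le r$ and $g\in\mathcal G(r)$. Split $[0,y]$ into at most $\epsilon^{-2}+1$ intervals of length at most $\epsilon^2$. The interval containing $z$ determines $\sqrt V$ and $\sqrt{1-V}$ uniformly to within $\epsilon$. By (9) it also confines $\sqrt{1-U}$ to a ball of radius $3r$. Lemma 3.1 with $\chi(x)=1-\sqrt{1-x}$ shows that $\sqrt{1-U}\in\mathcal V_1$, so Lemma 2.1 supplies brackets for this function.

Next write

$$\sqrt U=\sqrt{U\vee y}+\sqrt{U\wedge y}-\sqrt y.$$

The function $\chi(x)=x\vee y-\sqrt{y(x\vee y)}$ is convex and nondecreasing. Therefore

$$\sqrt{U\vee y}=y^{-1/2}\{U\vee y-\chi(U)\}\in\mathcal V_M,\qquad M=y^{-1/2}.$$

By (9) this function is within $2r$ of $\sqrt{F\vee y}$, and Lemma 2.1 applies again.

It remains to bracket $\sqrt{U\wedge y}$. Choose at most $\epsilon^{-2}$ quantiles of $H$ so that each of the open gaps they leave has mass at most $\epsilon^2$. For each piece of a function in $\mathcal R$, record the first and last chosen quantile in that piece, if any, and the values there to accuracy $\epsilon^2$. Linear interpolation in $1/c$ then determines the function to accuracy $\epsilon^2$, except on at most four gaps. On those we use the bounds 0 and 1. The number of possible records is at most a fixed power of $2/\epsilon$. Since $(\sqrt u-\sqrt l)^2\le u-l$ for $u\ge l\ge0$, each record gives a bracket of size $\lesssim\epsilon$ for the square root.

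We now have brackets for $\sqrt{p_U}$ and $\sqrt{p_V}$. Their lower ends may be taken to be at least $0$ and $\sqrt{p_F/2}$, respectively. On the positive quadrant, $(u^2-v^2)/(u^2+v^2)$ is monotone in each argument and has gradient of norm at most $2/v$. These brackets therefore give brackets for $g$ of size $\lesssim\epsilon$ in $L^2(P)$. After rescaling $\epsilon$, and using $r\ge n^{-1/2}$, we obtain

$$\log N(\epsilon,\mathcal G(r))\lesssim y^{-1/2}n\rho_n\frac r\epsilon+\log\frac2\epsilon\lesssim(y^{-1/2}n\rho_n+\log n)\frac r\epsilon.$$

Lemma 2.2 and (9) now give (8). Here we use that $z\le y$ and that $u\mapsto u\vee\sqrt y$ is a contraction.

*Summation over levels.* Let $y_j=2^{-j}$ for $j\ge1$. For $u,v\in[0,1]$, the part of the segment between $u$ and $v$ that lies in $[y_j,2y_j]$ has length at most

$$2\sqrt{2y_j}\,\big|\sqrt{u\vee y_j}-\sqrt{v\vee y_j}\big|.$$

By Minkowski's inequality and (8),

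$$\big(E\|\hat F-F\|_H^2\big)^{1/2}\lesssim\sum_{j\ge1}y_j^{1/2}\Big(y_j^{-1/2}\rho_n+\frac{\log n}n\Big)^{1/2}\lesssim\Big(\rho_n+\frac{\log n}n\Big)^{1/2}.\qquad\square$$

**Remark.** Theorem 3.1 is false for the Hellinger distance, whatever the estimator. Let $H$ put mass proportional to $j^{-2}$ at $c_j=1+1/j$. Rounding to $c_1,\ldots,c_m$ and to $m$ equally spaced points of $[1,1+1/m]$ shows that $Q(m)\lesssim m^{-5}$. The NPMLE thus has squared $L^2(H)$-risk $O(n^{-7/8})$.

Now let $G$ have mass $1/2$ at 1. For each $m<j\le2m$, put mass $1/(2m)$ either at $c_j$ or in equal parts at $c_j\pm1/(8m^2)$. Then $F_G(c_j)\asymp1/m$. The $j$-th choice changes $F_G(c_j)$ by an amount of order $m^{-3}$ and leaves $F_G$ unchanged at the other atoms of $H$. For one observation, the squared Hellinger distance and the Kullback–Leibler divergence between the two choices are of order $m^{-7}$. Assouad's lemma with $m\asymp n^{1/7}$ shows that the minimax squared Hellinger risk is at least of order $n^{-6/7}$.

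## 4 The gain from the submodel

In this section $Q$, $\rho_n$ and $R_n$ refer to $k=1$, and $R_n^0$ is the minimax risk for $k=0$. Let $h$ be the density of the absolutely continuous part of $H$, and define

$$O_j=[2^j,2^{j+1}),\qquad p_j=H(O_j),\qquad Z=\int_0^\infty\{h(c)/c^2\}^{1/3}dc.$$

**Lemma 4.1** *Let $\mathcal J\subset\mathbb Z$ and suppose that $\sigma=\sum_{j\in\mathcal J}p_j^{1/3}$ is finite. For each $m\ge1$ there is a set $S$ with at most $m$ nonzero points such that*

$$\sum_{j\in\mathcal J}\int_{O_j}d_S^2\,dH\le\sigma^3/m^2.$$

**Proof.** We may assume that $\sigma>0$. Put $m_j=\lfloor mp_j^{1/3}/\sigma\rfloor$. If $m_j\ge1$, divide $O_j$ into $m_j$ equal parts and include their midpoints in $S$. Then $d_S\le1/(m_j+1)$ on $O_j$, and this also holds when $m_j=0$. Hence $O_j$ contributes at most $p_j^{1/3}\sigma^2/m^2$. □

We also use Zador's theorem (Graf and Luschgy, 2000, Theorem 6.2). If $\mu$ is a finite measure with compact support in $\mathbb R$, and its absolutely continuous part has density $u$, then

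$$m^2\inf_{|S|\le m}\int\operatorname{dist}(c,S)^2\,d\mu(c)\to\frac1{12}\Big(\int u^{1/3}\Big)^3.\tag{10}$$

In the next two corollaries $H$ is fixed and the constants may depend on it.

**Corollary 4.1** *(i) $R_n=O(n^{-4/5})$ if and only if $Q(m)=O(m^{-2})$. In that case the NPMLE has risk $O(n^{-4/5})$ uniformly in $G$.*

*(ii) For every $H$,*

$$\liminf_nn^{4/5}\rho_n\ge\tfrac54(Z^3/3)^{1/5}.$$

*If $\sum_jp_j^{1/3}<\infty$, then $Z<\infty$ and $n^{4/5}\rho_n$ converges to the right-hand side. This condition holds if $E|\log C|^{2+\delta}<\infty$ for some $\delta>0$.*

**Proof.** (i) If $Q(m)=O(m^{-2})$, take $m=\lceil n^{1/5}\rceil$ in (2) and apply Theorems 2.1 and 3.1. Conversely, a minimizer $m_n$ in (2) satisfies $m_n\le n\rho_n$ and $Q(m_n)\le n^2\rho_n^3$. So $\rho_n\le Kn^{-4/5}$ implies $Q(\lfloor Kn^{1/5}\rfloor)\le K^3n^{-2/5}$. Since $Q$ is nonincreasing, $Q(m)=O(m^{-2})$.

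(ii) Apply (10) to $c^{-2}dH(c)$ restricted to $[2^{-l},2^l)$, and let $l\to\infty$. This gives $\liminf m^2Q(m)\ge Z^3/12$.

If $\sum p_j^{1/3}<\infty$, then Lemma 4.1 shows that $m^2Q(m)$ is bounded, so $Z<\infty$. Use a fraction $1-\eta$ of the points inside $[2^{-l},2^l)$ according to (10), and the rest outside it according to Lemma 4.1. Letting $m\to\infty$, then $l\to\infty$ and then $\eta\to0$ gives $m^2Q(m)\to Z^3/12$.

Both statements about $\rho_n$ now follow from

$$\inf_{x>0}(x/n+b/x^4)=\tfrac54(4b)^{1/5}n^{-4/5}.$$

The moment condition is sufficient because, by Hölder's inequality,

$$\sum_jp_j^{1/3}\le\Big\{\sum_jp_j(1+|j|)^{2+\delta}\Big\}^{1/3}\Big\{\sum_j(1+|j|)^{-1-\delta/2}\Big\}^{2/3}.\qquad\square$$

If $H$ has a nonzero absolutely continuous part, then $Z>0$. The logarithmic term in Theorem 3.1 is then negligible, and the NPMLE attains the minimax order.

If $H$ is uniform within each $O_j$, then $Z\asymp\sum p_j^{1/3}$, and finiteness of this sum is necessary as well as sufficient for the rate $n^{-2/5}$. For example, let $p_{-j}$ be proportional to $j^{-3}\log^{-2}(j+1)$ for $j\ge1$. Then $H$ has a density on $(0,1)$ and $E(\log C)^2<\infty$, but $n^{4/5}R_n\to\infty$.

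**Corollary 4.2** *(i) For every $H$ the maximal risk of the NPMLE in model (1) is $o(n^{-2/3})$. If $H$ is not purely atomic, then $R_n^0\asymp n^{-2/3}$.*

*(ii) For every sequence $\eta_n\to0$ there is an $H$ with a density on $(0,1)$ such that $R_n\ge\eta_nn^{-2/3}$ for all large $n$.*

*(iii) For every $\beta\in(1/3,1/2)$ there is a continuous $H$ with bounded support for which $R_n$ and the maximal risk of the NPMLE are both of exact order $n^{-2\beta}$.*

**Proof.** (i) By dominated convergence, $Q(m)\to0$. Take $m=\lceil\eta n^{1/3}\rceil$ in (2), with $\eta$ arbitrarily small. For $k=0$, the rounding error lies between the mass of the continuous part of $H$ and 1.

(ii) Let $H$ be uniform on each $O_{-j}$, $j\ge1$, with masses $\pi_1\ge\pi_2\ge\cdots$. If $O_{-j}$ contains no point of $S$, then $d_S\ge1/8$ on its middle half. Hence

$$Q(m)\ge\frac1{128}\sum_{j>m}\pi_j.\tag{11}$$

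Treating $m\le n^{1/3}$ and $m>n^{1/3}$ separately in (2) gives $\rho_n\ge Q(\lfloor n^{1/3}\rfloor)n^{-2/3}$. The tail in (11) can be made to tend to zero as slowly as we please.

(iii) If $Q(m)\asymp m^{-\gamma}$, then $\rho_n\asymp n^{-(2+\gamma)/(3+\gamma)}$. It therefore suffices to realize every $\gamma>0$.

For $\gamma<2$, take $\pi_j$ proportional to $j^{-1-\gamma}$. The lower bound on $Q$ is (11). For the upper bound, apply Lemma 4.1 to $O_{-1},\ldots,O_{-m}$ and use $d_S\le1$ elsewhere. For $\gamma=2$, take $H$ uniform on $[1,2]$.

For $\gamma>2$, take the natural measure on the symmetric Cantor subset of $[1,2]$ whose $j$-th stage consists of $2^j$ intervals of length $2^{-j\gamma/2}$. One point in each interval gives $Q(2^j+1)\lesssim2^{-j\gamma}$. If $|S|\le2^{j-1}$, then at least half of the intervals miss $S$. By self-similarity each of these contributes $\gtrsim2^{-j}2^{-j\gamma}$. □

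Because the constants in Theorem 2.1 do not depend on $H$, the monitoring distribution may also change with $n$.

**Corollary 4.3** *If $H$ is uniform on $\{1/L,2/L,\ldots,1\}$, then, with universal constants,*

$$R_n\asymp\min(L/n,\ n^{-4/5}),\qquad R_n^0\asymp\min(L/n,\ n^{-2/3}).$$

**Proof.** We have $Q(L+1)=0$. Since $p_j\le2^{j+1}$ for $j\le0$ and $p_j=0$ otherwise, Lemma 4.1 gives $Q(m)\lesssim m^{-2}$. If $|S|\le m\le L/4$, then at most $L/4+m\le L/2$ grid points lie within $1/(8m)$ of $S$. So $Q(m)\gtrsim m^{-2}$ in this range. For $k=0$ the rounding error is $\{1-(m-1)/L\}_+$. Substitute these bounds in (2). □

The threshold $L\asymp n^{1/3}$ for singly censored data agrees with the pointwise results of Tang, Banerjee and Kosorok (2012). In the submodel the threshold is $n^{1/5}$. On coarser grids the extra structure improves the minimax risk by at most a constant factor.

## 5 Discussion

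The upper bound in Theorem 2.1 uses only that the response lies in $[0,1]$ and has conditional mean $F(C)$. By Lemma 3.1, the theorem therefore also gives the minimax risk for convex regression on a half-line, with responses in $[0,1]$ and an arbitrary design distribution. For a planned study, $Q(m)$ is the cost of a one-dimensional $m$-means problem with weights $c^{-2}dH(c)$ and one centre fixed at zero.

We have not been able to decide whether the term $(\log n)/n$ in Theorem 3.1 is needed. It comes from the data-dependent truncation level in Lemma 3.2 and from the piece of $\hat F$ just above that level. For a fixed $H$ it is absorbed by $\rho_n$ whenever $Q(m)\ge e^{-Km}$ for some $K$ and all $m$. For $k\ge2$ our upper bound concerns least squares only, because $\mathcal F_k$ is then not closed under truncation from below.

Finally, all our risks concern the response probability $F_G$. For a general $H$ the distribution $G$ itself need not be identifiable, and a formula like (2) for its estimation would have to include the resulting bias.
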